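# A Short Proof of the Complexity Dichotomy for the Days On Days Off Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Days On Days Off Scheduling Problem, identical workers have to be scheduled over a finite, non-cyclic horizon of $D$ days. Bounds are imposed on the number of workers on duty each day, on the lengths of work and off periods, and on each worker's total numbers of work days and days off. Nießen and Paschmanns (2024) proved that the problem is strongly NP-complete when a lower bound on period lengths is combined with a bound on one of the totals, and that $\mathcal O(D^2)$ arithmetic operations decide it otherwise.

We give a shorter, self-contained proof of this theorem. Membership in NP follows from the pigeonhole principle, and one reduction covers all hard cases. Both polynomial cases follow from one rounding formula, which reduces the analysis to a single worker. We also reprove the classification for daily requests that are bounded from one side only.

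***Keywords:*** personnel scheduling, complexity theory, difference constraints, integer decomposition

## 1 Introduction

A personnel schedule has to cover the daily demand for staff while giving every employee an acceptable sequence of shifts. How hard it is to find one depends on the rules that define "acceptable". Burke et al. (2004) survey the rules that arise in nurse rostering. Brucker et al. (2011) and Smet et al. (2016) identify tractable models, and den Hartog et al. (2023) review and extend the known hardness results.

This paper concerns the Days On Days Off Scheduling Problem (DODOSP), which goes back to Brunner et al. (2013). Its complexity was determined by Nießen and Paschmanns (2024), whose proof is the only one we know of. They certify feasibility by a flow in a network of worker states and obtain hardness from 3-Partition. For each of the two polynomial cases, they derive necessary inequalities and design an algorithm that assigns work to "representatives" of the workers. They then establish structural properties of its output and verify the bounds one at a time.

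We prove the same classification with less machinery. The largest saving is in the polynomial cases, where the formula $\lfloor (X+k)/N\rfloor$ replaces both assignment algorithms and their correctness proofs. A counting argument replaces the flow network. The original reduction for exact requests is already short, and we keep its idea of encoding numbers in unary and treating workers as bins. Our version handles its four cases at once. For one-sided requests, a single gadget replaces two longer ones.

The tools themselves are known. The counting argument is that of Eisenbrand and Shmonin (2006). The rounding formula is an explicit special case of the decomposition theorem of Baum and Trotter (1978) for totally unimodular systems. Rounding of partial sums was used in staff scheduling by Bartholdi et al. (1980), and Knueven et al. (2018) aggregate identical power generators in a similar spirit. Difference constraints for a single on/off sequence appear in Brand et al. (2007) and Maher et al. (2008) for sums over windows, and in Queyranne and Wolsey (2017) for period lengths. Our contribution is to combine these ideas into a short proof. The only results used without proof are the strong NP-completeness of 3-Partition and the Bellman–Ford algorithm.

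Section 2 defines the problem and states the main theorem. Section 3 treats the hard cases, and Sections 4 and 5 treat the polynomial ones. Section 6 concludes. One-sided requests are covered in the appendix.

## 2 Problem introduction

We first fix the terminology and state the result, and then outline the proof.

### 2.1 Formal definition

Throughout, there are $N\ge1$ workers and $D\ge 1$ days.

**Definition 1.** A *plan* is a vector $f\in\{0,1\}^D$, where $f_d=1$ means being on duty on day $d$. Its maximal runs of ones are its *work periods*, and its maximal runs of zeros are its *off periods*. A *schedule* consists of one plan for each worker.

> **Days On Days Off Scheduling Problem (DODOSP)**
>
> **Input:** Numbers $D$ and $N$, bounds $l_w,u_w,l_o,u_o,U_w,U_o\in\mathbb N$, and integer requests $0\le r_l^d\le r_u^d\le N$ for $d=1,\dots,D$, all in binary.
>
> Call a plan *admissible* if
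> - its work periods have lengths in $[l_w,u_w]$,
> - its off periods have lengths in $[l_o,u_o]$, and
> - it has at most $U_w$ work days and at most $U_o$ days off.
>
> **Question:** Is there a *feasible* schedule, that is, one whose plans are all admissible and which has between $r_l^d$ and $r_u^d$ workers on duty on each day $d$?

Following Nießen and Paschmanns, we call $l_w,l_o$ the *local lower bounds* and $U_w,U_o$ the *global bounds*. Requests are *exact* if $r_l^d=r_u^d$ for all $d$. A bound is omitted by giving it its trivial value, which is $1$ for $l_w,l_o$ and $D$ for the other four. For $\mathcal B\subseteq\{l_w,u_w,l_o,u_o,U_w,U_o\}$, we write DODOSP($\mathcal B$) for the problem in which all bounds outside $\mathcal B$ are omitted. Running times count arithmetic operations on integers of polynomial length.

**Theorem 2** (Nießen & Paschmanns, 2024). *If $\mathcal B$ contains a local lower bound and a global bound, then DODOSP($\mathcal B$) is strongly NP-complete, even for exact requests. For every other $\mathcal B$, it can be decided in $\mathcal O(D^2)$ time.*

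The first statement is Theorem 4 below. The second is the combination of Theorems 5 and 8.

*Remark.* We assume $1\le l_w,l_o\le D$. This loses nothing. A lower bound of $0$ acts like $1$. A lower bound above $D$ forbids one kind of period altogether, which leaves one candidate schedule to be checked in $\mathcal O(D)$ time.

### 2.2 Overview of main arguments

For hardness, note that a work period and an off period together last at least $l_w+l_o$ days. A shorter stretch of overtime therefore cannot be passed from one worker to another, and balancing the workloads becomes a partition problem. Only the sum $l_w+l_o$ matters here, so either lower bound can do the job.

In both polynomial cases, the admissible plans of one worker are described by inequalities of the form $x_p-x_q\le c$. Adding them over $N$ workers multiplies each $c$ by $N$. Dividing by $N$ and rounding reverses this step, whatever the inequalities mean. Thus we never have to compare the plans of different workers.

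## 3 NP-completeness

Since $N$ is given in binary, a certificate cannot list the workers one by one. However, few distinct plans are needed, as the exchange argument of Eisenbrand and Shmonin (2006) shows.

**Proposition 3.** *The DODOSP belongs to NP.*

*Proof.* Take a feasible schedule with the smallest number $k\le N$ of distinct plans. Label each subset $S$ of these plans with
$$\Bigl(|S|,\ \sum_{f\in S}f\Bigr)\in\{0,\dots,N\}^{D+1}.$$
Suppose that two different subsets $S,S'$ have the same label. After removing their common plans, they are disjoint and nonempty and still share a label. Pick one worker for each plan in $S$, and give these workers the plans in $S'$ instead. The number of workers on duty is unchanged on every day. Repeating this until some plan in $S$ is no longer used contradicts the choice of $k$.

Hence $2^k\le(N+1)^{D+1}$, so $k\le(D+1)\log_2(N+1)$. The $k$ plans and their multiplicities form a certificate that can be checked in polynomial time. ∎

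Our reductions start from the following problem.

> **Equal Loads**
>
> **Input:** Positive integers $N$, $T$ and $a_1,\dots,a_n\le T$ with $\sum_i a_i=NT$, all in unary.
>
> **Question:** Can the items $1,\dots,n$ be assigned to $N$ workers so that every worker has load $T$? The *load* of a worker is the sum of $a_i$ over the items assigned to that worker.

The special case with $n=3N$ and $T/4<a_i<T/2$ is 3-Partition, which is NP-complete even in unary (Garey & Johnson, 1979). We write $\langle c\rangle^k$ for $k$ consecutive days with request $c$.

**Theorem 4.** *If $\mathcal B$ contains a local lower bound and a global bound, then DODOSP($\mathcal B$) is strongly NP-complete, even for exact requests.*

*Proof.* By Proposition 3, only hardness remains. Take an instance of Equal Loads. Set one local lower bound in $\mathcal B$ to $T$ and the other local lower bound to $1$, so that $l_w+l_o>a_i$ for all $i$. The exact requests are obtained by concatenating the sequences
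$$\langle N\rangle^{l_w}\ \underbrace{\langle 1\rangle^{a_i}}_{A_i}\ \langle 0\rangle^{l_o}\qquad(i=1,\dots,n).$$
They sum to $NW$, where $W=nl_w+T$. Set $U_w=W$ or $U_o=D-W$, choosing a bound in $\mathcal B$, and omit all remaining bounds. In any schedule that meets the requests, the average number of work days is $W$. So either global bound holds exactly when everybody works $W$ days.

**Claim.** *A schedule that meets the requests respects $l_w$ and $l_o$ if and only if each block $A_i$ is covered by a single worker.*

*Proof of Claim.* If each block is covered by a single worker, then work periods have length $l_w$ or $l_w+a_i$, and off periods have length $l_o$ or $l_o+a_i$.

Conversely, consider the worker on duty on the last day of $A_i$. This worker is on duty on the day before $A_i$ and off on the day after it. If the worker had a day off within $A_i$, then $A_i$ would contain an entire off period and an entire work period. This is impossible because $a_i<l_w+l_o$. ∎

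Feasible schedules thus correspond to assignments of the blocks to workers in which everybody works $W=nl_w+T$ days. These are the assignments in which every load is $T$. Since $D=n(T+1)+NT$, the length of the instance and all its numbers are polynomially bounded. ∎

*Remark.* The first day has request $N$ and the last has request $0$, so no period can wrap around if the schedule is repeated. Proposition 3 does not depend on how periods are measured. Hence Theorem 4 also holds for the cyclic problem.

## 4 Upper bounds

This section settles the case without local lower bounds.

**Theorem 5.** *Instances with $l_w=l_o=1$ can be decided in $\mathcal O(D^2)$ time.*

Section 4.1 proves the rounding lemma, which is used again in Section 5. Section 4.2 applies it.

### 4.1 From one worker to many

**Definition 6.** A *difference system* is a finite list of inequalities $x_p-x_q\le c$ with integer constants $c$. Suppose that two variables $x_{p(d)},x_{q(d)}$ are specified for each day $d$. The system *describes the admissible plans* if these plans are exactly the vectors $(x_{p(d)}-x_{q(d)})_{d=1}^D$ obtained from its integral solutions $x$.

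For a difference system with $\mathcal O(D)$ variables and inequalities, the Bellman–Ford algorithm finds an integral solution, or shows that none exists, in $\mathcal O(D^2)$ time (Cormen et al., 2009, Section 24.4).

**Lemma 7.** *Suppose that a given difference system describes the admissible plans of an instance. Then the instance is feasible if and only if there is an integral vector $X$ with*
$$
\begin{aligned}
X_p-X_q&\le Nc &&\text{for each inequality } x_p-x_q\le c \text{ of the system},\\
r_l^d\le X_{p(d)}-X_{q(d)}&\le r_u^d &&\text{for each day } d.
\end{aligned}\tag{1}
$$
*In particular, if the system has $\mathcal O(D)$ variables and inequalities, feasibility can be decided in $\mathcal O(D^2)$ time.*

*Proof.* Given a feasible schedule, choose an integral solution for the plan of each worker. The sum of these $N$ solutions satisfies (1).

Conversely, let $X$ satisfy (1). For $k=0,\dots,N-1$ put
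$$x^{(k)}_p=\left\lfloor\frac{X_p+k}{N}\right\rfloor.\tag{2}$$
Since $c$ is an integer, $X_p\le X_q+Nc$ implies $x^{(k)}_p\le x^{(k)}_q+c$. So each $x^{(k)}$ solves the system and yields an admissible plan.

Write $X_p=aN+b$ with $0\le b<N$. Then $x_p^{(k)}$ equals $a+1$ for $b$ values of $k$ and equals $a$ for the others. Hence $\sum_k x^{(k)}=X$, which is Hermite's identity. The $N$ plans therefore put exactly $X_{p(d)}-X_{q(d)}$ workers on duty on day $d$, and the schedule is feasible.

The running time follows because (1) is itself a difference system. ∎

*Remark.* The vector $X$ is also a compact encoding of the schedule. By (2), a constant number of operations tells whether a given worker is on duty on a given day.

### 4.2 A single worker

*Proof of Theorem 5.* Take variables $x_0,\dots,x_D$, put $f_d=x_d-x_{d-1}$, and consider the system
$$
\begin{aligned}
0\le x_d-x_{d-1}&\le 1 &&(1\le d\le D),\\
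D-U_o\le x_D-x_0&\le U_w,\\
x_{d+u_w}-x_{d-1}&\le u_w &&(1\le d\le D-u_w),\\
x_{d+u_o}-x_{d-1}&\ge 1 &&(1\le d\le D-u_o).
\end{aligned}
$$
For integral $x$, the first line says that $f$ is a plan, and every plan arises in this way from its partial sums. The second line expresses the global bounds. The third says that any $u_w+1$ consecutive days include a day off. The fourth says that any $u_o+1$ consecutive days include a work day. Thus the system describes the admissible plans, and Lemma 7 applies. ∎

*Remark.* If the requests are exact, they determine $X$ up to an additive constant, so (1) can be checked in $\mathcal O(D)$ time. For example, $N=3$ and requests $2,1,2,2$ give $X=(0,2,3,5,7)$, and (2) returns the plans $0101$, $1010$ and $1011$.

## 5 Local bounds

It remains to treat the case without global bounds.

**Theorem 8.** *Instances with $U_w=U_o=D$ can be decided in $\mathcal O(D^2)$ time.*

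Like Queyranne and Wolsey (2017) and Nießen and Paschmanns (2024), we count the work periods that have started and those that have terminated. By Lemma 7, it suffices to do so for one worker.

**Definition 9.** Vectors $s,t\in\mathbb Z^D$ are *counters* of a plan $f$ if $f=s-t$ and they change from each day to the next as follows:

- $s$ increases by one if $f$ switches from $0$ to $1$, and is unchanged otherwise;
- $t$ increases by one if $f$ switches from $1$ to $0$, and is unchanged otherwise.

Every plan has counters, obtained by starting from $s_1=f_1$ and $t_1=0$.

*Proof of Theorem 8.* We describe the admissible plans in three steps.

*Counters.* Integral vectors $s,t$ are counters of a plan if and only if $0\le s_1-t_1\le1$ and
$$t_d\le t_{d+1}\le s_d\le s_{d+1}\le t_d+1\qquad(1\le d<D).\tag{3}$$
Indeed, the chain holds exactly when one of its four successive differences is $1$ and the other three are $0$. From left to right, these four cases are the transitions $(f_d,f_{d+1})=(1,0),(1,1),(0,1),(0,0)$, each with the changes that Definition 9 prescribes.

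*Work periods.* Let $s,t$ be counters of $f$. We claim that all work periods of $f$ have lengths in $[l_w,u_w]$ if and only if
$$
\begin{aligned}
s_d&\le t_{d+u_w}&&(1\le d\le D-u_w),\\
t_{d+l_w}&\le s_d&&(1\le d\le D-l_w),\\
t_{l_w}&=t_1,\qquad s_{D-l_w+1}=s_D.
\end{aligned}\tag{4}
$$
Adding a constant to all variables, we may assume $t_1=0$. Number the work periods $1,2,\dots$ in chronological order. Period $j$ starts on or before day $d$ exactly when $j\le s_d$, and it ends before day $e$ exactly when $j\le t_e$. Hence, for $d\le e$,
$$
\begin{aligned}
s_d>t_e&\iff\text{some work period contains both } d \text{ and } e,\\
t_e>s_d&\iff\text{some work period lies strictly between } d \text{ and } e.
\end{aligned}
$$
So the first line of (4) says that no work period is longer than $u_w$. The second line says that no work period fits into the $l_w-1$ days strictly between $d$ and $d+l_w$. The third says the same about the first $l_w-1$ days and the last $l_w-1$ days. Together, these two lines cover every window of $l_w-1$ consecutive days, so they say that no work period is shorter than $l_w$.

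*Off periods.* The off periods of $f$ are the work periods of the plan $\mathbf 1-f$, which has counters $(t+\mathbf 1,s)$. Their lengths therefore lie in $[l_o,u_o]$ if and only if (4) holds with $(t+\mathbf 1,s,l_o,u_o)$ in place of $(s,t,l_w,u_w)$.

Writing each equation as two inequalities, we obtain a difference system of size $\mathcal O(D)$ that describes the admissible plans through $f_d=s_d-t_d$. Lemma 7 completes the proof. ∎

## 6 Summary

We have reproved the complexity dichotomy for the DODOSP. The hard cases rest on the fact that fewer than $l_w+l_o$ days cannot hold both a work period and an off period. The polynomial cases rest on the fact that the rounding (2) preserves difference inequalities.

In these two cases, the system (1) is essentially the one found by Nießen and Paschmanns, and (2) can be read as a closed form of their cyclic assignments. Lemma 7 gives a common reason why both systems characterize feasibility. It applies equally to any other rules for identical workers whose admissible plans are described by a difference system.

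## A Appendix: One-sided requests

Nießen and Paschmanns also classify the problem when the requests are bounded from one side only. This result is not needed for Theorem 2, but its proof can be shortened as well.

**Theorem 10** (Nießen & Paschmanns, 2024). *Restrict DODOSP($\mathcal B$) to instances with $r_l^d=0$ for all $d$. This problem is strongly NP-complete if $\mathcal B$ contains a local lower bound and, in addition, contains $U_o$ or both $U_w$ and $u_o$. Otherwise it can be decided in $\mathcal O(D^2)$ time. For instances with $r_u^d=N$ for all $d$, the same holds with $w$ and $o$ exchanged.*

*Proof.* The last statement follows from the others by replacing each plan $f$ with $\mathbf 1-f$ and each request interval with $[N-r_u^d,N-r_l^d]$. So let $r_l^d=0$ for all $d$. Membership in NP is Proposition 3. By Theorem 2, we may assume that $\mathcal B$ contains a local lower bound and a global bound. Three cases remain.

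*Case 1: $U_o,u_o\notin\mathcal B$.* Giving everybody every day off is feasible.

*Case 2: $U_o\in\mathcal B$.* Take the instance from Theorem 4 with $U_o=D-W$ and lower every $r_l^d$ to $0$. The workers must still work at least $NW$ days in total, and this is the sum of the upper requests. Hence all upper requests are met exactly, and the feasible schedules are the same as before.

*Case 3: $U_w,u_o\in\mathcal B$.* Take an instance of Equal Loads and choose $l_w,l_o$ as in Theorem 4. Set $u_o=2T+l_w$ and $U_w=3nl_w+T$, and omit $u_w$ and $U_o$. The upper requests begin with $\langle0\rangle^{u_o}$, followed for each $i=1,\dots,n$ by the segment
$$
\underbrace{\langle N\rangle^{l_w+a_i}}_{\text{block 1}}\ \langle0\rangle^{T}\ 
\underbrace{\langle N-1\rangle^{l_w}}_{\text{block 2}}\ \langle0\rangle^{T}\ 
\underbrace{\langle N\rangle^{l_w}}_{\text{block 3}}\ \langle0\rangle^{T}\ 
\underbrace{\langle N\rangle^{l_w}}_{\text{block 4}}\ \langle0\rangle^{u_o}.
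$$
The length of this instance and all its numbers are polynomially bounded.

Suppose that some assignment gives every worker load $T$. In segment $i$, let the worker who received item $i$ work blocks 1, 3 and 4 in full. Let all others work the first $l_w$ days of block 1 and all of blocks 2 and 4. This respects the requests, and every work period has length at least $l_w$. Every off period has length $T$, $T+a_i$ or $u_o$, all of which lie in $[l_o,u_o]$. Everybody works $3nl_w+T$ days, so the schedule is feasible.

Conversely, take a feasible schedule and consider segment $i$. The blocks are bordered by days with request $0$, so anyone who works in a block works at least $l_w$ days there. The adjacent runs of $u_o$ zeros force everybody to work on the first day of block 1 and on the last day of block 4. More than $u_o$ days lie between these two blocks, so everybody also works in block 2 or block 3. Thus each worker works at least $3l_w$ days in the segment.

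Anyone who works in block 2 works all of it, so some worker skips it entirely. Assign item $i$ to such a worker. This worker is off on the $u_o$ days between blocks 1 and 3, and is therefore on duty on the last day of block 1 as well as on its first. Since $l_w+a_i<2l_w+l_o$, block 1 cannot hold two work periods and the off period between them. So this worker works all of block 1, and hence at least $3l_w+a_i$ days in the segment.

Summing over the segments and using $U_w=3nl_w+T$ shows that every load is at most $T$. The loads sum to $NT$, so all of them equal $T$. ∎
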